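# THE SHARP ORACLE CONSTANT FOR DENSITY ESTIMATION FROM MONOTONE FUNCTIONS OF POSITIVELY CORRELATED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

For independent data, cross-validation asymptotically attains the least integrated squared error available to a kernel estimator. We determine how much of this property survives long-range dependence. The kernel is a regular symmetric probability density, and the data are a smooth monotone function of a stationary Gaussian process whose correlations tend to zero and are eventually of one sign. However slowly the correlations decay, the error at the cross-validation bandwidth is less than 25/16 times the minimum, with probability tending to 1. No density estimator achieves a smaller constant for all such functions, provided the sum of the first $n$ absolute correlations is not $o(n^{1/5})$ and the Gaussian sample mean is rate-efficient. Fractional Gaussian noise with Hurst index at least 3/5 is an example. The constant comes from a sharp inequality between the second derivative of a density and its Normal scores. The same inequality gives 50/41 as the sharp asymptotic bound for the ratio of minimal expected error to expected minimal error. If the covariances are unknown and may alternate in sign, then every estimator can lose a power of $n$, even for Gaussian data.

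*AMS subject classifications.* Primary 62G07; secondary 62M10, 26D10.

*Key words and phrases.* Bandwidth, cross-validation, integrated squared error, long-range dependence, lower bound, oracle inequality, sharp constant.

## 1. Introduction.

The bandwidth that minimizes integrated squared error (ISE) is the one that would be chosen by an oracle who saw both the sample and the true density. For independent observations with a bounded density, Stone (1984) proved that this knowledge is asymptotically worthless: the ISE at the cross-validation bandwidth, divided by the oracle's ISE, converges to 1. Hart and Vieu (1990) gave a version for strongly mixing data. In the independent case the oracle retains a second-order advantage, which has been quantified by Hall and Marron (1987) and Hall and Johnstone (1992).

Under long-range dependence most attention has gone to mean integrated squared error (MISE). Hall, Lahiri and Truong (1995) found that, for functions of Gaussian processes, the bandwidth appropriate to independent data remains a good choice under quite strong dependence. They also studied plug-in and cross-validation rules. See Kulik and Lorek (2011) for related results in regression.

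The work closest to ours is that of Claeskens and Hall (2002), who took up the ISE viewpoint for monotone functions of Gaussian processes. Let $\gamma$ denote the sum of the first $n$ absolute correlations. They showed that when $\gamma\to\infty$ and $\gamma=O(n^{(1/5)-\varepsilon})$, the oracle generally gains an amount of order $\gamma/n$ over the MISE-optimal bandwidth. In that range the gain is still negligible relative to the total error, which is of order $n^{-4/5}$. They noted that their limit theorems break down when $\gamma$ reaches $n^{1/5}$, and they expected the oracle's bandwidth to be hard to approximate empirically.

This raises two questions. How large can the oracle's advantage become when dependence is stronger still? And how much of it could a better method recover? The model permits marginal densities with any number of modes and very uneven curvature, so there is no evident reason for the advantage to be bounded.

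We shall show that it is bounded, and that the exact bound is 25/16. For every transformation in the model, and with no restriction on how slowly the correlations decay, leave-one-out cross-validation comes within that factor of the oracle, with probability tending to 1. Conversely, suppose $\gamma$ is not $o(n^{1/5})$ and the mean of the Gaussian sample converges at the best rate available to a linear unbiased estimator. Then every smaller factor fails for some fixed transformation, whatever estimator is used. The estimator need not be of kernel type, and it may be told the correlations. Thus, under this condition on the mean, the worst-case constant for cross-validation takes just two values, 1 and 25/16. It changes from one to the other at the boundary where the results of Claeskens and Hall stop. We know of no earlier bound beyond that boundary which is common to all transformations.

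The reason for the result is geometric. Write $X_i=a(Y_i)$, where the $Y_i$ are standard Normal, and let $f$ be the density of $X_i$. Long-range dependence adds to a kernel estimator an error close to $\bar Y\psi$, where $\psi(x)=a^{-1}(x)f(x)$ [see Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1995)]. The statistician cannot distinguish this error from a small change in $a$. The oracle can see it and, when $\bar Y$ has the right sign, can oversmooth so that the bias partly cancels it. Since bias is proportional to $f''$, the amount cancelled depends on the angle between $f''$ and $\psi$. Our central result is that the cosine of this angle is always less than 3/5 in absolute value, and can be arbitrarily close to 3/5. At least 16/25 of the squared error therefore remains.

The same inequality limits the disagreement between risk-based and stochastic measures of accuracy. Asymptotically, minimal MISE exceeds the expected value of minimal ISE by a factor of less than 50/41, and this constant is also sharp. Finally, an example shows that the assumption of correlations of one sign, made by Claeskens and Hall to exclude erratic behavior, cannot be dropped.

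Throughout, the kernel is nonnegative and the transformation is held fixed as $n\to\infty$. Our bounds for ISE hold in probability, whereas Stone's holds almost surely. None of the limit theorems cited above is used in the proofs.

## 2. Main results.

### 2.1. *Model and notation.*

Let $Y_1,Y_2,\ldots$ be a stationary Gaussian process with zero mean, unit variance and lag-$k$ correlation $\tau_k$. We observe $X_i=a(Y_i)$ for $1\le i\le n$. Let $\mathcal A$ be the class of infinitely differentiable functions $a$, with $a'>0$, whose inverse $b$ satisfies

$$
b'(x)^{-1}+|b^{(j)}(x)|\le C_j(\varepsilon)\exp\{\varepsilon b(x)^2\}\tag{2.1}
$$

for all $x\in a(\mathbb R)$, $j\ge1$ and $\varepsilon>0$. This is condition (2.5) of Claeskens and Hall (2002). Decreasing transformations are covered by changing the sign of the $Y_i$. If $a\in\mathcal A$, then $a_\theta=a(\cdot+\theta)\in\mathcal A$ for every real $\theta$. The marginal density is $f=\phi(b)b'$ on $a(\mathbb R)$ and zero elsewhere, where $\phi$ is the standard Normal density.

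We assume that

**(2.2)** $\tau_k\to0$, and either $\tau_k\ge0$ for all large $k$ or $\tau_k\le0$ for all large $k$;

**(2.3)** $K$ is a continuous, symmetric probability density with finite fourth moment, whose characteristic function $\chi$ satisfies $|\chi(t)|+|\chi'(t)|=O(t^{-2})$ as $t\to\infty$.

These conditions are weaker than those of Claeskens and Hall's theorems on ISE. In particular, no rate of decay is imposed in (2.2), and (2.3) admits the Epanechnikov and Normal kernels.

Write $\|\cdot\|$ for the $L_2$ norm and $K_h(x)=h^{-1}K(x/h)$. Define

$$
\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \widehat M(h)=\|\hat f_h-f\|^2,\qquad M(h)=E\widehat M(h),
$$

$$
\mathrm{CV}(h)=\|\hat f_h\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).
$$

Let $\hat h^{\rm cv}$ be a measurable choice of minimizer of CV over $0<h<\infty$, taken equal to 1 if no minimizer exists. Let $\hat f^{\rm cv}$ be the corresponding estimator.

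Put $\gamma=\gamma(n)=\sum_{k=1}^n|\tau_k|$ and $\sigma_n^2=\operatorname{var}(\bar Y)$. Let $\Sigma_n$ be the covariance matrix of $(Y_1,\ldots,Y_n)$ and $\mathbf 1$ the vector of ones. For our lower bounds we shall suppose that

$$
\sup_n\ \sigma_n^2\,\mathbf 1^{T}\Sigma_n^{-1}\mathbf 1<\infty.\tag{2.4}
$$

That is, $\bar Y$ has variance of the same order as the best linear unbiased estimator of the mean. Condition (2.4) holds if $\tau_0,\tau_1,\ldots$ is a convex sequence. It also holds if the spectral density lies between two positive multiples of $|\lambda|^{\alpha-1}$ on $[-\pi,\pi]$, where $0<\alpha<1$. See Section 3.6.

### 2.2. *The oracle constant.*

By an estimator $\tilde f$ we mean any sequence of measurable $L_2$-valued functions of $(X_1,\ldots,X_n)$. Its *oracle constant* at $a$ is

$$
\mathcal C(\tilde f,a)=\inf\Big\{c>0:\ P\Big(\|\tilde f-f\|^2>c\inf_{h>0}\widehat M(h)\Big)\to0\Big\},
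$$

where the infimum of the empty set is $\infty$.

**THEOREM 2.1.** *Assume* (2.2) *and* (2.3). *Then $\mathcal C(\hat f^{\rm cv},a)<25/16$ for every $a\in\mathcal A$. If $\gamma=o(n^{1/5})$, then $\mathcal C(\hat f^{\rm cv},a)=1$ for every $a\in\mathcal A$. If instead $\gamma$ is not $o(n^{1/5})$, and* (2.4) *holds, then*

$$
\inf_{\tilde f}\ \sup_{a\in\mathcal A}\mathcal C(\tilde f,a)=\sup_{a\in\mathcal A}\mathcal C(\hat f^{\rm cv},a)=\frac{25}{16}.\tag{2.5}
$$

The correlation sequence is fixed in (2.5), so competing estimators may depend on it. The value of the constant depends on neither that sequence nor the kernel. For fractional Gaussian noise with Hurst index $H\in(1/2,1)$ we have $\gamma\asymp n^{2H-1}$, and so (2.5) holds whenever $H\ge3/5$.

### 2.3. *The angle between bias and the effect of dependence.*

Put $\psi=bf$, extended by zero outside $a(\mathbb R)$, and define

$$
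r=r(a)=\frac{\int f''\psi}{\|f''\|\,\|\psi\|},\qquad \Lambda(a)=\frac1{1-r(a)^2}.
$$

Note that $b=\Phi^{-1}(F)$, where $F$ and $\Phi$ are the distribution functions of $X_1$ and $Y_1$. Hence $r$ is a functional of the marginal density alone.

**THEOREM 2.2.** *For every $a\in\mathcal A$,*

$$
\Big|\int f''\,\Phi^{-1}(F)\,f\Big|<\frac35\,\|f''\|\,\|\Phi^{-1}(F)\,f\|.\tag{2.6}
$$

*The constant $3/5$ cannot be reduced, even among transformations that are linear on each side of a bounded interval. In particular, $\sup_{a\in\mathcal A}\Lambda(a)=25/16$, and the supremum is not attained.*

For symmetric densities $r=0$. The supremum is approached by densities having a narrow peak of small mass, shaped like $\cos^3$ and placed away from the median.

Across such a peak $b$ is nearly constant. In the limit, (2.6) becomes the inequality $\|v'\|^2\le\frac35\|v\|\,\|v''\|$ for nonnegative $v$, for which we claim no novelty. The point of Theorem 2.2 is that the constant does not increase when the weight $b$ is present, although that weight is unbounded, changes sign and depends on $f$.

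### 2.4. *Bounds for a given transformation.*

The next result links $\Lambda(a)$ to estimation.

**THEOREM 2.3.** *Assume* (2.2) *and* (2.3), *and let $a\in\mathcal A$.*

(i) *We have $\mathcal C(\hat f^{\rm cv},a)\le\Lambda(a)$.*

(ii) *Suppose also that* (2.4) *holds and $\gamma$ is not $o(n^{1/5})$. Then for every estimator $\tilde f$,*

$$
\mathcal C(\tilde f,a_\theta)\ge\Lambda(a_\theta)\qquad\text{for Lebesgue-almost all }\theta .
$$

Thus the lower bound persists when everything is known except one real parameter. The proof of part (i) applies to any bandwidth whose ratio to

$$
h_0=\{\kappa/(n\mu_2^2\|f''\|^2)\}^{1/5},\qquad \kappa=\int K^2,\quad \mu_2=\int x^2K(x)\,dx,
$$

converges to 1 in probability. Consistent plug-in rules therefore attain the constant 25/16 as well.

### 2.5. *Comparison with mean integrated squared error.*

A risk-based assessment takes the expectation of $\widehat M$ and then minimizes. Reversing the order of these operations can make only a limited difference.

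**THEOREM 2.4.** *Assume* (2.2) *and* (2.3), *and let $a\in\mathcal A$. Then*

$$
\limsup_{n\to\infty}\frac{\inf_hM(h)}{E\{\inf_h\widehat M(h)\}}\le\frac1{1-\frac12r(a)^2}<\frac{50}{41}.\tag{2.7}
$$

*If $\gamma/n^{1/5}$ is unbounded, then the first inequality is an equality, and so $50/41$ is the least bound valid for all $a\in\mathcal A$.*

### 2.6. *Correlations of alternating sign.*

If the data are themselves Gaussian and satisfy (2.2), then $r=0$ and cross-validation has oracle constant 1. Changing the sign of every second observation preserves both the marginal density and $\gamma$. Nevertheless it can make the oracle constant infinite.

**THEOREM 2.5.** *Assume* (2.3). *Let $0<\alpha<2/5$ and put $\lambda=\min(2\alpha,\,1-\frac52\alpha)$. For every estimator $\tilde f$ there exist $c>0$ and a zero-mean stationary Gaussian process $X_1,X_2,\ldots$, with*

$$
(-1)^k\operatorname{cov}(X_1,X_{k+1})\asymp(1+k)^{-\alpha},
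$$

*such that*

$$
\limsup_{n\to\infty}P\Big\{\|\tilde f-f\|^2\ge c\,n^{\lambda}\inf_{h>0}\widehat M(h)\Big\}>0.
$$

When $\alpha=2/9$ the factor lost is $n^{4/9}$. The process does not change with $n$. However, in contrast to Theorem 2.1, its covariances are not known to the estimator. For the behavior of MISE under cyclical long memory, see Ould Haye and Philippe (2010).

## 3. Technical arguments.

Below, $C$ denotes a positive constant whose value may change from line to line. Conditions (2.2) and (2.3) are in force in Sections 3.2–3.5.

### 3.1. *Proof of Theorem* 2.2.

Call a smooth function on $a(\mathbb R)$ *tame* if it and each of its derivatives is $O\{\exp(\varepsilon b^2)\}$ for every $\varepsilon>0$. Sums, products and derivatives of tame functions are tame. By (2.1), the functions

$$
b,\qquad q=b',\qquad 1/q,\qquad u=bq,\qquad p=f'/f=q'/q-u
$$

are tame. Moreover, $\int e^{-cb(x)^2}dx=\int e^{-cy^2}a'(y)\,dy<\infty$ for each $c>0$, and $|b|\to\infty$ at both ends of $a(\mathbb R)$. It follows that $f$ and $\psi$ are smooth on $\mathbb R$, with bounded, integrable derivatives of all orders.

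**3.1.1. *The inequality.*** We combine several integrations by parts to obtain a sum of squares. This technique is familiar from entropy estimates for fourth-order diffusions [see Jüngel and Matthes (2006)].

For tame $g$ put $\langle g\rangle=\int gf^2$. Since $\int(gf^2)'=0$, we have $\langle g'+2pg\rangle=0$. Observe that

$$
q'=q(p+u),\qquad u'=q^2+u(p+u).
$$

Taking $g=bp$, $q$, $p^3$, $pq^2$ and $uq^2$ in turn, we obtain

$$
\langle pq+b(p'+2p^2)\rangle=0,\qquad \langle3pq+bq^2\rangle=0,\tag{3.1}
$$

$$
\langle3p^2p'+2p^4\rangle=0,\tag{3.2}
$$

$$
\langle q^2(p'+4p^2+2pu)\rangle=0,\qquad \langle q^2(q^2+5pu+3u^2)\rangle=0.\tag{3.3}
$$

Define $w=p'+\frac13p^2+\frac29q^2$. Then

$$
f''/f=p'+p^2=\tfrac35w+\tfrac25\big(p'+2p^2-\tfrac13q^2\big).
$$

By (3.1), $\langle b(p'+2p^2-\frac13q^2)\rangle=0$. Therefore

$$
\Big|\int f''\psi\Big|=\tfrac35|\langle bw\rangle|\le\tfrac35\,\|\psi\|\,\langle w^2\rangle^{1/2}.\tag{3.4}
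$$

By (3.2),

$$
\|f''\|^2-\big\langle(p'+\tfrac13p^2)^2\big\rangle=\tfrac49\langle3p^2p'+2p^4\rangle=0,
$$

and so

$$
\langle w^2\rangle=\|f''\|^2+\big\langle q^2\big(\tfrac49p'+\tfrac4{27}p^2+\tfrac4{81}q^2\big)\big\rangle .
$$

Subtract $4/9$ times the first identity in (3.3), and $4/27$ times the second. The result is

$$
\langle w^2\rangle=\|f''\|^2-\tfrac1{27}\big\langle q^2\{11(2p+u)^2+u^2+\tfrac83q^2\}\big\rangle<\|f''\|^2 .
$$

Together with (3.4), this proves (2.6).

**3.1.2. *Sharpness.*** Let $v\ge0$ be smooth, supported in $[-2,2]$ and not identically zero. Put $V(z)=\int_{-\infty}^zv$, and for $0<\varepsilon<1$ define

$$
b(x)=x+\varepsilon V\{(x-1)/\varepsilon^3\}.
$$

Then $b'\ge1$, and $b'=1$ outside a bounded interval, so $a=b^{-1}\in\mathcal A$. As $\varepsilon\to0$,

$$
\varepsilon^2f(1+\varepsilon^3z)=\phi\{1+\varepsilon^3z+\varepsilon V(z)\}\{\varepsilon^2+v(z)\}\to\phi(1)v(z)
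$$

uniformly on $[-2,2]$, together with the first two derivatives in $z$. Also $b(1+\varepsilon^3z)\to1$ uniformly there.

The region $|x-1|>2\varepsilon^3$ contributes $O(1)$ to each of $\int\psi^2$, $\int f''\psi$ and $\int(f'')^2$. After multiplication by $\varepsilon$, $\varepsilon^7$ and $\varepsilon^{13}$, respectively, these three integrals therefore converge to $\phi(1)^2$ times $\int v^2$, $\int vv''$ and $\int(v'')^2$. Hence

$$
r(a)\to\frac{\int vv''}{\|v\|\,\|v''\|}.
$$

Now let $v_0(z)=\cos^3z$ for $|z|\le\pi/2$, and $v_0=0$ elsewhere. This function has two continuous derivatives, and $v_0''=6\cos z-9\cos^3z$ on its support. Thus

$$
\int v_0^2=\frac{5\pi}{16},\qquad \int v_0v_0''=-\frac{9\pi}{16},\qquad \int(v_0'')^2=\frac{45\pi}{16},
$$

and the ratio above equals $-3/5$ at $v_0$. Taking $v$ to be a mollification of $v_0$ completes the proof. ∎

### 3.2. *The empirical characteristic function.*

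We work in the frequency domain, as Chiu (1991) did for independent data. Write $g^*(t)=\int e^{itx}g(x)\,dx$. Both $f^*$ and $\psi^*(t)=E(Y_1e^{itX_1})$ decrease faster than any power of $|t|$. Put $T=n^{1/10}$ and

$$
e_n(t)=\frac1n\sum_{j=1}^ne^{itX_j},\qquad \nu=e_n-f^*-\bar Y\psi^*,\qquad D=|e_n|^2-\frac1n,\qquad \delta_n=\frac1{n^2}\sum_{j,k\le n}\tau_{j-k}^2 .
$$

We have $n\sigma_n^2=\sum_k(1-|k|/n)_+\tau_k$, and $\sigma_n\to0$. If $\tau_k$ is eventually nonpositive, then nonnegativity of this sum forces $\sum|\tau_k|<\infty$, so that $\delta_n=O(n^{-1})$. If $\tau_k$ is eventually nonnegative, then for each $\varepsilon>0$ we have $\tau_k^2\le\varepsilon\tau_k$ for all large $k$, so that $\delta_n\le\varepsilon\sigma_n^2+O(n^{-1})$. In both cases,

$$
\delta_n=o(n^{-4/5}+\sigma_n^2),\tag{3.5}
$$

$$
n\sigma_n^2\le1+2\gamma(n),\qquad 2n\sigma_{2n}^2\ge\gamma(n)-C.\tag{3.6}
$$

**LEMMA 3.1.** *For each $\ell\ge1$,*

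$$
E|\nu(t)|^2\le n^{-1}+C_\ell\,\delta_n(1+|t|)^{-\ell}.\tag{3.7}
$$

*Furthermore, for $\omega=\chi$ and for $\omega=\chi^2$,*

$$
\sup_{h>0}\ h^{3/4}\Big|\int_{|t|>T}\omega(ht)D(t)\,dt\Big|=O_p(n^{-1}).\tag{3.8}
$$

**PROOF.** Since $\tau_k\to0$, the spectral measure has no atoms. A nonzero trigonometric polynomial has finitely many zeros in a period, so the covariance matrix of any finite set of distinct $Y_j$ is nonsingular.

Given a sequence of index sets $j_1<\cdots<j_k$, with $k\le4$ fixed, pass to a subsequence along which each gap is constant or tends to infinity. The covariance matrices then converge to a block diagonal matrix with nonsingular blocks. Hence all covariance matrices of at most four distinct $Y_j$ have their eigenvalues in a fixed interval $[c,4]$, with $c>0$.

The density of $(X_{j_1},\ldots,X_{j_k})$ is the corresponding Normal density at $(b(x_1),\ldots,b(x_k))$, multiplied by $\prod q(x_l)$. By tameness, each of its partial derivatives is bounded by $C\prod\exp\{-b(x_l)^2/9\}$, uniformly in the indices. Integration by parts gives

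$$
\Big|E\exp\Big(i\sum_lt_lX_{j_l}\Big)\Big|\le C_\ell\big(1+\max_l|t_l|\big)^{-\ell}.\tag{3.9}
$$

Let $H(\tau)=E\exp[it\{a(Y)-a(Y')\}]$, where $(Y,Y')$ is standard bivariate Normal with correlation $\tau$. Then $H(0)=|f^*(t)|^2$ and $H'(0)=|\psi^*(t)|^2$. Apply the argument just given to the second $\tau$-derivative of the joint density. It shows that $|H''(\tau)|\le C_\ell(1+|t|)^{-\ell}$ whenever $|\tau|\le\sup_{k\ge1}|\tau_k|$, this supremum being less than 1.

Put $\zeta_j=e^{itX_j}-f^*(t)-Y_j\psi^*(t)$. This is the residual of $e^{itX_j}$ after projection on 1 and $Y_j$, so $E|\zeta_j|^2\le1$. For $j\ne k$,

$$
E(\zeta_j\bar\zeta_k)=H(\tau_{j-k})-H(0)-\tau_{j-k}H'(0).
$$

Since $\nu=n^{-1}\sum\zeta_j$, Taylor's theorem gives (3.7).

Next, $D(t)=n^{-2}\sum_{j\ne k}e^{it(X_j-X_k)}$, which is real and even. For $s,t\ge T$, expand $E\{D(s)D(t)\}$ as a sum over two pairs of indices. In at most $2n^2$ terms the pairs coincide as sets, and (3.9) bounds the expectation by $C(1+|s-t|)^{-2}$. In every other term one index carries frequency $\pm s$ and another carries $\pm t$, and (3.9) gives the bound $C(st)^{-11}$. Hence $G(t)=\int_T^tD$ satisfies

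$$
E\,G(t)^2\le C(tn^{-2}+T^{-20})\le Ctn^{-2},\qquad t\ge T.
$$

It follows that $\int_T^\infty t^{-7/4}|G(t)|\,dt$ has expectation $O(n^{-1})$. Finally, $|G(t)|\le t$, and (2.3) gives $\omega(x)=O(x^{-2})$ and $|\omega'(x)|\le Cx^{-7/4}$ for $x>0$. Integration by parts therefore yields

$$
\Big|\int_T^\infty\omega(ht)D(t)\,dt\Big|\le Ch^{-3/4}\int_T^\infty t^{-7/4}|G(t)|\,dt,
$$

which proves (3.8). ∎

Each $\zeta_j$ is uncorrelated with each $Y_k$. Therefore

$$
E|e_n-f^*|^2=\sigma_n^2|\psi^*|^2+E|\nu|^2,\tag{3.10}
$$

and by Parseval's identity and (3.7),

$$
\sigma_n^2\|K_h*\psi\|^2\le E\|\hat f_h-K_h*f\|^2\le\frac\kappa{nh}+\sigma_n^2\|\psi\|^2+C\delta_n.\tag{3.11}
$$

### 3.3. *Approximations to* CV *and* $\widehat M$.

Define

$$
\beta_n=\tfrac12\mu_2h_0^2\|f''\|,\qquad Z=\bar Y\|\psi\|/\beta_n,\qquad m(y)=\min_{x>0}\,(4x^{-1/2}+x^2+2yx).
$$

Thus $\beta_n\asymp n^{-2/5}$ and $\kappa/(nh_0)=4\beta_n^2$.

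**LEMMA 3.2.** *We have $\hat h^{\rm cv}/h_0\to1$ in probability. For any bandwidth $\hat h$ with this property,*

$$
\widehat M(\hat h)=\{1+o_p(1)\}\,\beta_n^2\,(5+2rZ+Z^2).\tag{3.12}
$$

*Moreover,*

$$
\inf_{h>0}\widehat M(h)=\{1+o_p(1)\}\,\beta_n^2\,\{m(rZ)+Z^2\}.\tag{3.13}
$$

To prove the lemma, put $B(h)=\|K_h*f-f\|^2$ and $A_0(h)=\kappa/(nh)+B(h)$. The function $B$ is continuous and positive, and tends to $\|f\|^2$ as $h\to\infty$. As $h\to0$,

$$
K_h*f-f=\tfrac12\mu_2h^2f''+o(h^2)\qquad\text{in }L_2.\tag{3.14}
$$

Hence $B(h)\asymp\min(1,h^4)$ and $n^{-4/5}\le CA_0(h)$. It follows that

$$
n^{-1}h^{-3/4}=n^{-1/20}(nh)^{-3/4}(n^{-4/5})^{1/4}\le Cn^{-1/20}A_0(h).
$$

Thus (3.8) implies

$$
\int_{|t|>T}\omega(ht)D(t)\,dt=o_p\{A_0(h)\}.\tag{3.15}
$$

Here and in Sections 3.3.1 and 3.3.2, remainders are uniform in $h>0$.

**3.3.1. *The cross-validation criterion.*** Fourier inversion gives

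$$
\mathrm{CV}(h)=\frac\kappa{nh}+\frac1{2\pi}\int\Big\{\chi(ht)^2-\frac{2n}{n-1}\chi(ht)\Big\}D(t)\,dt .
$$

We have

$$
\big|D-|f^*|^2\big|\le n^{-1}+|e_n-f^*|^2+2|f^*|\,|e_n-f^*|.
$$

Since $T^5/n$, $\sigma_n$ and $\delta_n$ all tend to zero, (3.7) and (3.10) imply

$$
E\int_{|t|\le T}(1+t^4)\,\big|D-|f^*|^2\big|\,dt\to0.\tag{3.16}
$$

In particular, $\int_{|t|\le T}|D|=O_p(1)$. Using this and (3.15),

$$
\mathrm{CV}(h)+\frac1{2\pi}\int_{|t|\le T}D
=\frac\kappa{nh}+\frac1{2\pi}\int_{|t|\le T}\{1-\chi(ht)\}^2D(t)\,dt+o_p\{A_0(h)\}.
$$

Now $\{1-\chi(ht)\}^2\le C\min(1,h^4)(1+t^4)$. By (3.16) and the decay of $f^*$, the right-hand side equals $\{1+o_p(1)\}A_0(h)$.

The integral added on the left does not depend on $h$, and CV is continuous. So a minimizer exists with probability tending to 1, and $A_0(\hat h^{\rm cv})\le\{1+o_p(1)\}A_0(h_0)$. In particular, $\hat h^{\rm cv}\to0$ in probability. When $h=h_0x^{1/2}\to0$ we have $A_0(h)\sim\beta_n^2(4x^{-1/2}+x^2)$. The last factor diverges at 0 and $\infty$, and has its unique minimum at $x=1$. Hence $\hat h^{\rm cv}/h_0\to1$ in probability.

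**3.3.2. *Integrated squared error.*** Put

$$
g_h=K_h*(f+\bar Y\psi)-f,\qquad A(h)=\kappa/(nh)+\|g_h\|^2 .
$$

The transform of $\hat f_h-f$ is $\chi(ht)e_n(t)-f^*(t)$. Compare it with the function $W_h$ that equals $g_h^*(t)$ for $|t|\le T$ and $\chi(ht)e_n(t)$ for $|t|>T$. The squared $L_2$ distance between the two is at most

$$
\int_{|t|\le T}|\nu|^2+\int_{|t|>T}|f^*|^2=O_p(n^{-9/10}+\delta_n)=o_p(n^{-4/5}+\bar Y^2).
$$

Here we have used (3.7), (3.5) and the fact that $\sigma_n^2/\bar Y^2=O_p(1)$. Also,

$$
\|W_h\|^2-2\pi A(h)=\int_{|t|>T}\{\chi(ht)^2D(t)-|g_h^*(t)|^2\}\,dt-\frac1n\int_{|t|\le T}\chi(ht)^2\,dt .
$$

This is $o_p\{A_0(h)\}$, by (3.15), the decay of $f^*$ and $\psi^*$, and the relation $T/n=o(n^{-4/5})$. Since $A(h)\le C\{A_0(h)+\bar Y^2\}$, we conclude that

$$
\widehat M(h)=A(h)+o_p\{A_0(h)+\bar Y^2\}.\tag{3.17}
$$

**3.3.3. *Completion of proof of Lemma* 3.2.** Let $Q(h)=\kappa/(nh)+\|\frac12\mu_2h^2f''+\bar Y\psi\|^2$. Then

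$$
Q(h_0x^{1/2})=\beta_n^2\,(4x^{-1/2}+x^2+2rZx+Z^2).\tag{3.18}
$$

Because $|r|<3/5$, we have $Q(h)\asymp(nh)^{-1}+h^4+\bar Y^2$.

Choose $\eta_n\to0$ so that $\eta_n^4/(n^{-4/5}+\sigma_n^2)\to\infty$. By (3.14), (3.17) and the convergence $K_h*\psi\to\psi$ in $L_2$, the ratio $\widehat M(h)/Q(h)$ tends to 1 in probability, uniformly in $h\le\eta_n$. This gives (3.12).

For $h>\eta_n$, use (3.17) and the bound $A(h)\ge\frac12A_0(h)-\bar Y^2\|\psi\|^2$. With probability tending to 1, both $\widehat M$ and $Q$ exceed a fixed positive multiple of $\eta_n^4$ throughout this range. At $h_0$ both are $o_p(\eta_n^4)$. The range $h>\eta_n$ can therefore be ignored in both infima, and (3.13) follows from (3.18). ∎

### 3.4. *Proofs of Theorems* 2.3 *and* 2.1.

**3.4.1. *Upper bound.*** Put $s=1-r^2\in(0,1]$. For all $x>0$,

$$
(4x^{-1/2}+x^2+2rZx+Z^2)-s(5+2rZ+Z^2)=(rZ+x-s)^2+4x^{-1/2}+2sx-5s-s^2 .
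$$

By the arithmetic–geometric mean inequality, $4x^{-1/2}+2sx\ge6s^{1/3}\ge5s+s^2$. Hence

$$
5+2rZ+Z^2\le\Lambda(a)\{m(rZ)+Z^2\}
$$

for every value of $Z$. Theorem 2.3(i) now follows from Lemma 3.2.

**3.4.2. *Lower bound.*** By (3.6), there is a subsequence along which $n^{2/5}\sigma_n$ is bounded away from zero. We restrict $n$ to it.

Let $P_\theta$ be the law of the sample under the transformation $a_\theta$, and $f_\theta=\phi(b-\theta)b'$ its marginal density. Fix a rational $c>0$, and define the set of samples

$$
\mathcal E_n(\theta)=\Big\{\|\tilde f-f_\theta\|^2>c\inf_h\|\hat f_h-f_\theta\|^2\Big\}.
$$

The infimum may be taken over rational $h$, so $P_\theta\{\mathcal E_n(\theta)\}$ is measurable in $\theta$. By tameness and dominated convergence, $\Lambda(a_\theta)$ is continuous in $\theta$. It suffices to show that the set of $\theta$ for which

$$
\Lambda(a_\theta)>c\quad\text{and}\quad P_\theta\{\mathcal E_n(\theta)\}\to0
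$$

is null. Suppose instead that it has a bounded measurable subset $\Theta$ of positive measure.

We first use a device of Bahadur (1964). The functions $\pi_n(\theta)=1_\Theta(\theta)[1-P_\theta\{\mathcal E_n(\theta)\}]$ converge to $1_\Theta$ in $L_1$. By continuity of translation in $L_1$, so do the functions $\pi_n(\cdot+k\sigma_n)$, for each integer $k$. Along a further subsequence, all these convergences hold almost everywhere. Choose a point of $\Theta$ at which they hold, and shift $a$ so that this point is 0. Then $\Lambda(a)>c$, and $P_{k\sigma_n}\{\mathcal E_n(k\sigma_n)\}\to0$ for every integer $k$.

Under $P_\theta$, the vector $(b(X_1),\ldots,b(X_n))$ is $N(\theta\mathbf 1,\Sigma_n)$. Thus $dP_0/dP_\theta$ has second moment $\exp(\theta^2\mathbf 1^T\Sigma_n^{-1}\mathbf 1)$ under $P_\theta$. By (2.4) this is bounded when $\theta=k\sigma_n$, and the Cauchy–Schwarz inequality gives

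$$
P_0\{\mathcal E_n(k\sigma_n)\}\to0\qquad\text{for every integer }k.\tag{3.19}
$$

From here on we work under $P_0$. Write $\psi=\rho f''+\psi_\perp$, where $\psi_\perp$ is orthogonal to $f''$. Then $\|\psi_\perp\|^2=\|\psi\|^2/\Lambda(a)$. For integers $k$ with $k\rho\ge0$, define $h(k)>0$ by

$$
\tfrac12\mu_2h(k)^2=\sigma_n(1+k\rho).
$$

Dominated convergence gives $f_\theta=f+\theta\psi+o(\theta)$ in $L_2$. Combining this with (3.14), we find that for fixed $k$,

$$
K_{h(k)}*f-f_{k\sigma_n}=\sigma_n(f''-k\psi_\perp)+o(\sigma_n)\qquad\text{in }L_2 .
$$

On our subsequence $n^{1/5}h(k)$ is bounded away from zero, uniformly in $k$. So (3.5) and (3.11) give

$$
E\|\hat f_{h(k)}-K_{h(k)}*f\|^2\le C\sigma_n^2,
$$

where $C$ does not depend on $k$. Taking $k=0$ in the last two displays and in (3.19) shows that $\|\tilde f-f\|=O_p(\sigma_n)$.

Consequently there is a constant $L$, not depending on $k$, with the following property. For each $k$ with $k\rho\ge0$, and all sufficiently large $n$, the inequalities

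$$
\|\tilde f-f_{k\sigma_n}\|\ge\sigma_n(|k|\,\|\psi\|-L),\qquad
\inf_h\|\hat f_h-f_{k\sigma_n}\|\le\sigma_n(|k|\,\|\psi_\perp\|+L)
$$

hold simultaneously with probability at least $1/2$. Since $\|\psi\|^2>c\|\psi_\perp\|^2$, they imply $\mathcal E_n(k\sigma_n)$ once $|k|$ is large enough. This contradicts (3.19), and proves Theorem 2.3(ii). ∎

**3.4.3. *Proof of Theorem* 2.1.** The first assertion follows from Theorems 2.2 and 2.3(i). If $\gamma=o(n^{1/5})$, then $Z\to0$ in probability by (3.6). Since $m$ is continuous and $m(0)=5$, Lemma 3.2 gives the second assertion.

For the third, let $c<25/16$. By Theorem 2.2 there is an $a\in\mathcal A$ with $\Lambda(a)>c$, and by continuity $\Lambda(a_\theta)>c$ on an interval of values of $\theta$. Given any $\tilde f$, Theorem 2.3(ii) provides a $\theta$ in that interval with $\mathcal C(\tilde f,a_\theta)>c$. This proves (2.5). ∎

### 3.5. *Proof of Theorem* 2.4.

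For $x_1,x_2>0$ and real $y$,

$$
\begin{aligned}
&(4x_1^{-1/2}+x_1^2+2yx_1)+(4x_2^{-1/2}+x_2^2-2yx_2)+y^2\\
&\qquad=(y+x_1-x_2)^2+2x_1x_2+4x_1^{-1/2}+4x_2^{-1/2}\ \ge\ 10,
\end{aligned}
$$

by the arithmetic–geometric mean inequality. Therefore $m(y)+m(-y)\ge10-y^2$. Put $z_n^2=E(Z^2)$ and $U=m(rZ)+Z^2$. Since $Z$ is symmetric,

$$
E(U)\ge5+(1-\tfrac12r^2)z_n^2\ge(1-\tfrac12r^2)(5+z_n^2).
$$

We have $0\le U\le5+2rZ+Z^2$, and $Z$ is Normal, so the variables $U/(5+z_n^2)$ are uniformly integrable. Since $\widehat M\ge0$, it follows from (3.13) that

$$
E\{\inf_h\widehat M(h)\}\ge\{1-\tfrac12r^2-o(1)\}\,\beta_n^2(5+z_n^2).
$$

On the other hand, (3.5), (3.11) and (3.14) give

$$
M(h_0)\le\{1+o(1)\}\,\beta_n^2(5+z_n^2).\tag{3.20}
$$

These two bounds and Theorem 2.2 prove (2.7).

If $\gamma/n^{1/5}$ is unbounded, then by (3.6) there is a subsequence along which $z_n\to\infty$. We work along it. By (3.20), any bandwidths with $M(h)\le M(h_0)$ satisfy $B(h)\to0$, and hence $h\to0$. The lower bound in (3.11), together with (3.20), then shows that

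$$
\inf_hM(h)\sim M(h_0)\sim\sigma_n^2\|\psi\|^2=\beta_n^2z_n^2 .
$$

For $y>0$ we have $0\le m(y)\le5+2y$, and for $y<0$ we have $-y^2\le m(y)\le-y^2+4|y|^{-1/2}$. Hence, by Lemma 3.2,

$$
\{\widehat M(h_0)-\inf_h\widehat M(h)\}/(\beta_n^2z_n^2)\to\{\min(rN,0)\}^2
$$

in distribution, where $N$ is standard Normal. The left-hand side is nonnegative, and the limit has mean $r^2/2$. Fatou's lemma gives

$$
E\{\inf_h\widehat M(h)\}\le\{1-\tfrac12r^2+o(1)\}\,\beta_n^2z_n^2,
$$

which establishes equality in the first part of (2.7). Sharpness of $50/41$ follows from Theorem 2.2. ∎

### 3.6. *Convex covariances.*

The bound in this section goes back to Hájek (1956). We include a proof because it is needed again in Section 3.7.

A convex sequence $c_0,c_1,\ldots$ that tends to zero can be written as

$$
c_k=\sum_{l\ge1}w_l(1-k/l)_+,\qquad w_l=l(c_{l-1}-2c_l+c_{l+1})\ge0.
$$

Suppose $c_0>0$. Let $\Gamma=(c_{|i-j|})_{i,j\le n}$ and $V_n=\sum_lw_l\min(1,l/n)$. For real $x_1,\ldots,x_n$, extended by zero,

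$$
\sum_{i,j}x_ix_j\Big(1-\frac{|i-j|}l\Big)_+=\frac1l\sum_I\Big(\sum_{i\in I}x_i\Big)^2\ge\frac l{n+l-1}\Big(\sum_ix_i\Big)^2 .
$$

Here $I$ runs over the $n+l-1$ blocks of $l$ consecutive integers that meet $\{1,\ldots,n\}$, and we have used the Cauchy–Schwarz inequality. Thus $x^T\Gamma x\ge\frac12V_n(\mathbf 1^Tx)^2$. Taking $x=\Gamma^{-1}\mathbf 1$ gives

$$
\mathbf 1^T\Gamma^{-1}\mathbf 1\le2/V_n.\tag{3.21}
$$

Since $\sum_k(1-|k|/l)_+=l$, we also have $n^{-2}\mathbf 1^T\Gamma\mathbf 1\le V_n$. Hence (2.4) holds, with bound 2, for convex correlations tending to zero.

The correlations of the FARIMA$(0,d,0)$ process, for $0<d<1/2$, are the moments of the Beta$(d,1-2d)$ distribution, and so are convex. Its spectral density is of exact order $|\lambda|^{-2d}$ on $[-\pi,\pi]$. Spectral densities whose ratio is bounded above and below give covariance matrices that are comparable as quadratic forms. This proves the second sufficient condition for (2.4).

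### 3.7. *Proof of Theorem* 2.5.

**3.7.1. *Construction.*** For a sequence $\xi=(\xi_0,\xi_1,\ldots)$ of zeros and ones, put

$$
c_k=\sum_{j\ge0}2^{-j\alpha}(1+\xi_j-k2^{-j})_+,\qquad k\ge0.
$$

This sequence is convex and decreasing, and $c_k\asymp(1+k)^{-\alpha}$. Since $c_0-c_1\ge1$, we have $c_1/c_0\le\bar\tau$ for a constant $\bar\tau\in(0,1)$. Here and below, all constants are uniform in $\xi$.

By Section 3.6, $c_k$ is a covariance sequence, and therefore so is $(-1)^kc_k$. Let $P_\xi$ be the law of the zero-mean Gaussian process with the latter covariances.

Take $n=2^j$ with $j\ge1$, and fix all coordinates of $\xi$ except $\xi_j$. Let $P^\iota$, $\Gamma^\iota$ and $f^\iota$ be the law, covariance matrix and marginal density of the sample when $\xi_j=\iota\in\{0,1\}$. Writing $\mathbf e$ for the vector with entries $(-1)^k$, we have

$$
\Gamma^1=\Gamma^0+n^{-\alpha}\mathbf e\mathbf e^T .
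$$

When $\xi_j=0$, the sequence $c_k$ contains the term $n^{-\alpha}(1-k/n)_+$, so $V_n\ge n^{-\alpha}$. By (3.21), $\mathbf e^T(\Gamma^0)^{-1}\mathbf e\le2n^\alpha$, whence $\det\Gamma^1\le3\det\Gamma^0$. Since also $\Gamma^1\ge\Gamma^0$,

$$
dP^1/dP^0\ge3^{-1/2}\qquad\text{everywhere.}\tag{3.22}
$$

The densities $f^0$ and $f^1$ are centered Normal with variances $v$ and $v+n^{-\alpha}$, say, where $v\asymp1$. Hence

$$
\|f^1-f^0\|\asymp n^{-\alpha}.\tag{3.23}
$$

**3.7.2. *The oracle's error.*** Work under $P^0$, and put $S=v-n^{-1}\sum X_k^2$. This is a centered quadratic form in Gaussian variables. Its variance is

$$
s_n^2=2n^{-2}\sum_{k,k'}c_{|k-k'|}^2\asymp n^{-2\alpha},
$$

and diagonalizing the form gives $E(S^4)\le15s_n^4$. By Hölder's inequality, $E(S_+)=\frac12E|S|\ge s_n/8$. Also $E(S_+)\le s_n/16+s_nP^0(S>s_n/16)^{1/2}$. These bounds and Chebyshev's inequality give

$$
P^0(s_n/16<S\le32s_n)\ge\tfrac1{256}-\tfrac1{1024}=\tfrac3{1024}.\tag{3.24}
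$$

Expanding $e^{itX_k}$ in Hermite polynomials, and separating the terms of degrees 0 and 2, we obtain

$$
e_n(t)=e^{-vt^2/2}(1+\tfrac12St^2)+\nu_2(t),
$$

$$
E|\nu_2(t)|^2=e^{-vt^2}\sum_{l\ge1,\ l\ne2}\frac{(vt^2)^l}{l!}\ \frac1{n^2}\sum_{k,k'}\tau_{k-k'}^l ,
$$

where $\tau_k=(-1)^kc_{|k|}/v$.

For odd $l$, the inner average is at most $n^{-1}$. Indeed, $\sum_{k=1}^{n-1}(n-k)\tau_k^l$ is an alternating sum whose terms decrease in size and whose first term is negative. For even $l\ge4$, the average is at most $n^{-1}+\bar\tau^{\,l-4}d_n$, where

$$
d_n=n^{-2}\sum_{k,k'}\tau_{k-k'}^4\le C(n^{-4\alpha}+n^{-1}\log n).
$$

Therefore

$$
E|\nu_2(t)|^2\le n^{-1}+Cd_n\exp\{-(1-\bar\tau)vt^2\}.\tag{3.25}
$$

On the event in (3.24), and for $\iota=0$ or 1, choose $h$ so that $\mu_2h^2=S+\iota n^{-\alpha}$. Then $h^2\asymp n^{-\alpha}$. Since $K$ has a finite fourth moment,

$$
\chi(ht)(1+\tfrac12St^2)=\exp(-\tfrac12\iota n^{-\alpha}t^2)+O\{n^{-2\alpha}(t^4+t^6)\}
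$$

uniformly in $t$. Also $|\chi(ht)|\le C(1+n^{-\alpha}t^2)^{-1}$. Parseval's identity now gives

$$
\inf_h\|\hat f_h-f^\iota\|^2\le Cn^{-4\alpha}+C\int\frac{|\nu_2(t)|^2}{(1+n^{-\alpha}t^2)^2}\,dt .
$$

By (3.25), the right-hand side has expectation at most $C(n^{-4\alpha}+n^{-1+\alpha/2})\le Cn^{-2\alpha-\lambda}$. By Markov's inequality and (3.24), there is thus a set $\mathcal F$ of samples, with $P^0(\mathcal F)\ge1/512$, on which

$$
\inf_h\|\hat f_h-f^\iota\|^2\le Cn^{-2\alpha-\lambda}\qquad\text{for both }\iota=0\text{ and }\iota=1.\tag{3.26}
$$

**3.7.3. *Completion of the proof.*** For every sample, $\tilde f$ is at distance at least $\frac12\|f^1-f^0\|$ from one of $f^0$ and $f^1$. Define

$$
\mathcal G^\iota=\Big\{\|\tilde f-f^\iota\|^2\ge c\,n^\lambda\inf_h\|\hat f_h-f^\iota\|^2\Big\}.
$$

By (3.23) and (3.26), $\mathcal F\subseteq\mathcal G^0\cup\mathcal G^1$ if $c>0$ is a sufficiently small constant. Using (3.22),

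$$
\tfrac12\{P^0(\mathcal G^0)+P^1(\mathcal G^1)\}\ge\frac1{1024\sqrt3}.
$$

Now let the $\xi_j$ be independent fair coin tosses. For every $n=2^j$ with $j\ge1$, the average over $\xi$ of

$$
P_\xi\Big\{\|\tilde f-f\|^2\ge c\,n^\lambda\inf_h\widehat M(h)\Big\}
$$

is at least $1/(1024\sqrt3)$. By the reverse Fatou lemma, the upper limit of these probabilities is positive for some fixed $\xi$. ∎

## REFERENCES

BAHADUR, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

CHIU, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19** 1883–1905.

CLAESKENS, G. and HALL, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators. *Ann. Statist.* **30** 431–454.

CSÖRGŐ, S. and MIELNICZUK, J. (1995). Density estimation under long-range dependence. *Ann. Statist.* **23** 990–999.

DEHLING, H. and TAQQU, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* **17** 1767–1783.

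HÁJEK, J. (1956). Linear estimation of the mean value of a stationary random process with convex correlation function. *Czechoslovak Math. J.* **6** 94–117.

HALL, P. and JOHNSTONE, I. (1992). Empirical functionals and efficient smoothing parameter selection (with discussion). *J. Roy. Statist. Soc. Ser. B* **54** 475–531.

HALL, P., LAHIRI, S. N. and TRUONG, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* **23** 2241–2263.

HALL, P. and MARRON, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

HART, J. D. and VIEU, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* **18** 873–890.

JÜNGEL, A. and MATTHES, D. (2006). An algorithmic construction of entropies in higher-order nonlinear PDEs. *Nonlinearity* **19** 633–659.

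KULIK, R. and LOREK, P. (2011). Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

OULD HAYE, M. and PHILIPPE, A. (2010). Marginal density estimation for linear processes with cyclical long memory. arXiv:1012.5278.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.
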